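\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\an}{\vartheta}
\newcommand{\obs}{\mathrm{obs}}

\begin{document}

\title{On the Number of Summary Statistics Needed by Approximate Bayesian Computation for Time Series under a Computing Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-sample theory for approximate Bayesian computation usually measures efficiency relative to a chosen summary statistic. We compare the method instead with all procedures that have the same order of computing cost and may use the whole data set. We consider time series models, possibly changing with the sample size, whose complete data satisfy a sequential form of local asymptotic normality and for which a root-$n$ consistent pilot estimator is affordable. Limits are taken along subsequences and errors are averaged over the prior. For any fixed accuracy there is then a finite-dimensional summary for which rejection sampling, with a fixed Monte Carlo sample size, returns a draw that no affordable test can tell from an exact posterior draw. Our main results concern the dimension of this summary. If an observed stretch of the series can be continued by simulation, the log likelihood available to affordable procedures is asymptotically quadratic, and $p(p+3)/2$ summaries suffice for $p$ parameters. For stationary state-space models that regenerate at a fixed rate, at times that the simulator can record, $p$ summaries suffice, however intractable the observation density. Conversely, suppose that one-way functions exist, that the budget is polynomial time, and that dimension is measured by quantization error. Then some Markov chains need $p(p+3)/2$ summaries, and for some stationary $1$-dependent series no finite number is enough, although in both cases the observed data are locally asymptotically normal.
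\end{abstract}

\section{Introduction}

Approximate Bayesian computation fits a model using only a simulator. Parameter values are proposed, a data set is simulated for each, and a value is kept when a summary of its data set is close to the summary of the observed data \citep{Beaumont2002}. The main objection to the method is that the summary throws information away.

\citet{LiFearnhead2018a} studied what happens once a summary has been chosen. Their central assumption is that the summary satisfies a central limit theorem as the number of observations, $n$, grows. They showed that with a well-placed proposal a fixed Monte Carlo sample size gives a variance close to that of the maximum likelihood estimator based on the summary. The cost of inference is then of the same order as the cost of one simulation. They also showed that such a summary can be reduced without first-order loss to dimension $p$, the number of parameters.

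These results do not say whether another method, given the raw data and a similar amount of computing, could do better. Nor do they say whether the best available summary has dimension $p$ or obeys a central limit theorem. Classical theory does not settle these questions. The full-data maximum likelihood estimator is an ideal $p$-dimensional summary in a regular model, but we simulate precisely because we cannot compute it. We address both questions for dependent data, which is the setting of most applications.

We use the following sampler. It needs a pilot estimator $\tilde\theta$, a $d$-dimensional summary $S$, a cube $H\subset\R^p$, a bandwidth $\varepsilon$ and a Monte Carlo sample size $N$. The kernel is $K(v)=\max(0,1-|v|^2)$. As in \citet{FearnheadPrangle2012}, the summary may depend on the outcome of a pilot stage.

\begin{algo}[Rejection sampling around a pilot estimate]\label{alg}\mbox{}
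\begin{enumerate}
\item From the data $y$ compute the anchor $\an=\tilde\theta+n^{-1/2}U$, where $U$ has density $\phi(u)=\prod_j\max(0,1-|u_j|)$. Compute $S_{\obs}=S(\an,y)$.
\item For $i=1,\ldots,N$, draw $\theta_i$ uniformly from $\an+n^{-1/2}H$ and simulate data $y^{(i)}$ at $\theta_i$.
\item Accept $\theta_i$ with probability $K[\{S(\an,y^{(i)})-S_{\obs}\}/\varepsilon]$.
\item Return the first accepted value, $\theta^*$, and the mean of the accepted values, $\bar\theta$. If none is accepted, let $\theta^*$ be a new draw from the proposal and let $\bar\theta=\an$.
\end{enumerate}
\end{algo}

To judge the output, draw $\theta$ from the prior and $y$ from the model, so that $\theta$ is an exact posterior draw given $y$. A test is shown the whole of $y$ together with either $\theta$ or $\theta^*$, and must say which it has been shown. Classifier-based checks of this general kind are common in simulation-based inference \citep{Lueckmann2021}. We allow every test within a given budget, for example every program with running time $O(c_n)$, where $c_n$ is the cost of one simulation. The sampler must keep to the same budget.

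Assume that the complete data, including any latent variables, are locally asymptotically normal in a sequential sense, and that a root-$n$ consistent pilot is within the budget. We show that, along subsequences and for any $\eta>0$, some version of Algorithm~\ref{alg} with fixed $N$ and $d$ gives every such test an advantage of at most $\eta$. The dimension $d$ depends on the structure of the series.
\begin{enumerate}
\item[(a)] If the simulator can continue an observed stretch of the series, as it can for a Markov chain, then $d=p(p+3)/2$ suffices for every $\eta$. The posterior given all affordable statistics is asymptotically normal, but its variance may be random. The mean $\bar\theta$ is optimal, to within $\eta$, among affordable estimators for a class of bounded bowl-shaped losses.
\item[(b)] For a stationary state-space model that regenerates at a fixed rate, at times that the simulator can record, $d=p$ suffices, and the ideal summary is asymptotically normal given the anchor. Neither the observation density nor a filter is needed.
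\item[(c)] If one-way functions exist and the budget is polynomial time, then $p(p+3)/2$ in (a) cannot be reduced, and there is a stationary $1$-dependent series for which no finite dimension is enough. Dimension is measured here by the error incurred when the summary is restricted to $m$ values.
\end{enumerate}
Thus for the models in (b) nothing affordable is lost by working with $p$ approximately normal summaries, as \citet{LiFearnhead2018a} do. By (c), regularity of the likelihood and rapid mixing do not imply this.

The main step is to show that, when a series can be continued by simulation, later observations are of no help in extracting information from earlier ones. The likelihood ratio available within the budget then factorizes over short stretches of time, and this forces its logarithm to be quadratic.

The asymptotic results of \citet{Frazier2018}, \citet{LiFearnhead2018b} and, for synthetic likelihood, \citet{Frazier2023} also take the summary as given. Summaries can be learned from simulations \citep{FearnheadPrangle2012,Chen2021}, and \citet{LiTang2026} give error bounds for neural summaries, including under classical Bernstein--von Mises conditions. \citet{Bansal2026} study how much information a summary must carry, using quantization of posteriors as we do in \S\ref{sec:ex}. The benchmark in those papers is the exact posterior, which in our examples cannot be approached in polynomial time. \citet{LeCamYang1988} give conditions under which local asymptotic normality survives a loss of information. In our problem the loss is imposed by cost, and it need not act on the observations separately.

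The criterion comes from complexity theory. That any distribution can be imitated, to the satisfaction of a given class of tests, by an object built from a few of those tests is the theme of \citet{Trevisan2009}, \citet{Jetchev2014} and \citet{Dwork2021}. The part of Theorem~\ref{thm:abc} that leaves $d$ unspecified is a relative of their results. The closest earlier work that we know is by \citet{Marcussen2025}, who describe how well small circuits can distinguish two distributions from independent samples. To our knowledge, the quadratic form of the available log likelihood for dependent data, its attainment at constant-factor cost, and the dimensions in (a)--(c) are new.

\section{Notation and Set-up}

For each $n$ the complete data $x=(x_1,\ldots,x_n)$ have law $P_\theta$, and we observe $y=(y_1,\ldots,y_n)$, where $y_i$ is a function of $x_i$. The case $x=y$ is allowed. The sample spaces are standard Borel. They and the laws may depend on $n$, so that a single observation can be a complicated object. The parameter lies in an open set $\mathcal{P}\subset\R^p$, and the prior has a density $\pi$ with compact support in $\mathcal{P}$. The simulator may be defined arbitrarily outside $\mathcal{P}$.

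The letters $t$ and $u$ denote dyadic rationals in $[0,1]$, and $x_{\le t}$ and $y_{\le t}$ denote the first $\lfloor nt\rfloor$ terms of $x$ and $y$. We write $\|\cdot\|$ for total variation distance. Let $Q_n$ be the reference law under which $\an\sim\pi$ and $x\sim P_\an$. Let $L_{n,t}(h)$ be the likelihood ratio of $x_{\le t}$ for $\an+n^{-1/2}h$ against $\an$.

\begin{condition}\label{c:lan}
The laws $P_\theta$ $(\theta\in\mathcal P)$ are mutually absolutely continuous. There are a bounded continuous matrix function $I(\theta)$ and functions $Z_{n,t}$ of $(\an,x_{\le t})$, with $Z_{n,0}=0$, such that under $Q_n$, for all $h$ and all $t\le u$,
\begin{gather*}
\log L_{n,t}(h)=h^TZ_{n,t}-t\,h^TI(\an)h/2+o_p(1),\\
E\bigl[\exp\{\mathrm{i}h^T(Z_{n,u}-Z_{n,t})\}\mid\an,x_{\le t}\bigr]=\exp\{-(u-t)h^TI(\an)h/2\}+o_p(1).
\end{gather*}
\end{condition}

This is local asymptotic normality in the form delivered by the martingale central limit theorem. It concerns the complete data, and none of the quantities in it need be computable.

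We next describe the budget. A \emph{routine} is a sequence, indexed by $n$, of randomized maps. Its inputs and outputs are fixed numbers of real values and strings of observations.

\begin{definition}
A \emph{toolbox} is a countable set of routines that is closed under composition, that is, under running a fixed number of its members in turn, with fresh randomness, on any of the inputs and earlier outputs. It must contain the simulator $\theta\mapsto y$; the truncations $y\mapsto y_{\le t}$; the rational constants and $n^{\pm1/2}$; the sum, product and maximum of two numbers; a uniform draw from $[0,1]$; and a coin toss with a given success probability.
\end{definition}

The main example is generated by these elementary routines and all programs with running time $O(c_n)$, where $c_n\ge n$ is at least the cost of one simulation. Every routine in this toolbox has cost $O(c_n)$. The \emph{polynomial toolbox} is generated in the same way by all randomized polynomial-time programs. A program reads a real input after clipping it and rounding it, randomly and without bias, to a number of binary digits that depends only on $n$. A third example is the toolbox generated by any finite collection of black-box inference methods. From now on a toolbox is fixed, and all routines belong to it.

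Let $\pr_n$ and $E_n$ refer to the Bayesian experiment in which $\theta\sim\pi$, $x\sim P_\theta$, and $\an$ is computed as in Algorithm~\ref{alg}.

\begin{condition}\label{c:pilot}
The pilot $\tilde\theta$ is the output of a routine applied to $y$, and $n^{1/2}(\tilde\theta-\theta)=O_p(1)$ under $\pr_n$.
\end{condition}

If no such pilot exists, then no method within the budget attains the usual rate. Conditions~\ref{c:lan} and~\ref{c:pilot} are assumed in all our theorems, whereas the next two describe special structure. Let $P_{\theta,\theta',t}$ be the law of $y$ when $x_{\le t}$ is generated under $\theta$ and the rest of $x$ is drawn from its conditional law under $\theta'$.

\begin{condition}\label{c:cont}
For every $t\in(0,1)$ and $\eta>0$ there is a routine that maps $(\theta',y_{\le t})$ to a full data set $y'$ and has the following property. Fix any $h$, put $\theta'=\an+n^{-1/2}h$, and let $y$ be generated under $\theta$. Both for $\theta=\an$ and for $\theta=\theta'$, the total variation distance between the law of $y'$ and $P_{\theta,\theta',t}$, averaged over $\an\sim\pi$, is at most $\eta+o(1)$.
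\end{condition}

This holds when $x=y$ and the simulator can be restarted from any observed past, as for Markov chains and observation-driven models. For a latent-state model it might appear to need a filter. However, $y'$ is not required to agree with $y_{\le t}$, and this freedom lets us avoid filtering in the following case.

\begin{condition}\label{c:regen}
The series $x$ is a stationary Markov chain with marginal law $\mu_\theta$ and transition kernel $\lambda\mu_\theta(\cdot)+(1-\lambda)R_\theta(x_{i-1},\cdot)$, where $\lambda\in(0,1]$ depends on neither $n$ nor $\theta$. Call $i$ a regeneration time if $i=1$ or if $x_i$ is drawn from the first component. For each $t\in(0,1)$ the toolbox contains two routines. Each simulates the chain and its regeneration times at a given parameter, and then combines the result with a given string of observations:
\begin{enumerate}
\item[(i)] the first uses the given observations before the last simulated regeneration time $\tau\le\lfloor nt\rfloor$, and the simulated observations from $\tau$ onwards;
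\item[(ii)] the second uses the simulated observations before the first simulated regeneration time $\tau>\lfloor nt\rfloor$, and the given observations from $\tau$ onwards.
\end{enumerate}
\end{condition}

The decomposition is the splitting of \citet{Nummelin1978}. It exists for any stationary hidden Markov model whose latent transition density, with respect to some probability measure, lies between two fixed positive constants, whatever the observation law. Independent data have $\lambda=1$. Each routine costs one simulation of the split chain, and neither uses the regeneration times of the real data.

\begin{proposition}\label{prop:regen}
Conditions~\ref{c:lan} and~\ref{c:regen} imply Condition~\ref{c:cont}.
\end{proposition}

\section{Posterior asymptotics}\label{sec:post}

We first describe everything that the toolbox can learn from the data. Consider the expected output, as a function of $(\an,y)$, of a bounded real-valued routine applied to $(\an,y_{\le t})$. Let $\cS_t$ be the set of sequences $f=(f_n)$ that are limits of such expected outputs, uniformly in $n$, $\an$ and $y$. Each can be computed to any fixed accuracy by averaging a fixed number of runs. Members of $\cS_0$ depend only on the anchor.

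The toolbox is countable. Hence every subsequence of sample sizes has a further subsequence along which all the $f_n$ $(f\in\cS_1)$ and all the $Z_{n,t}$ converge jointly in distribution under $Q_n$. \emph{We fix any such subsequence and take all limits along it.} Some such step is needed because the models for different $n$ may be unrelated.

Denote the limiting variables by $f$ and $Z_t$, and their joint law by $Q$. Let $\cG_t$ be the $\sigma$-field generated by the limits of the members of $\cS_t$. Passing to $\sigma$-fields generated by a chosen class of observables is a device we take from \citet{Tsirelson2004}. The anchor has a $\cG_0$-measurable limit, also written $\an$. Define
\[
L_t(h)=\exp\{h^TZ_t-t\,h^TI(\an)h/2\},\qquad M(h)=E_Q\{L_1(h)\mid\cG_1\},
\]
taking a jointly measurable version of $M$. If $\an\sim\pi$ and the data are generated at $\an+n^{-1/2}h$, the mean of $f_n$ is
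\begin{equation}\label{eq:M}
E_{Q_n}\{f_nL_{n,1}(h)\}\to E_Q\{fM(h)\}\qquad(f\in\cS_1).
\end{equation}
So $M(h)$ is the likelihood ratio available to the toolbox. It determines the posterior of $h_n=n^{1/2}(\theta-\an)$ given all affordable statistics.

\begin{proposition}\label{prop:bayes}
Assume Conditions~\ref{c:lan} and~\ref{c:pilot}. There is a probability $\pr$ on $\cG_1$, absolutely continuous with respect to $Q$ and with expectation $E$, under which $\int M(h)\,dh<\infty$ almost surely. If $\gamma$ is the random law with density proportional to $M$, then
\[
E_n\{f_n1(h_n\in A)\}\to E\{f\gamma(A)\}
\]
for every $f\in\cS_1$ and every Borel set $A$.
\end{proposition}

A conditional expectation of a Gaussian likelihood ratio need not have a Gaussian shape. Our first theorem shows that continuation forces it to have one.

\begin{theorem}\label{thm:quad}
Assume Conditions~\ref{c:lan}--\ref{c:cont}.
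\begin{enumerate}
\item[(i)] There are a $\cG_1$-measurable vector $\Delta$ and a $\cG_1$-measurable symmetric matrix $J$, with $0\le J\le I(\an)$, such that for every $h$, almost surely,
\begin{equation}\label{eq:quad}
M(h)=\exp(h^T\Delta-h^TJh/2).
\end{equation}
Under $\pr$, the matrix $J$ is almost surely nonsingular and $\gamma=N(J^{-1}\Delta,J^{-1})$.
\item[(ii)] If Condition~\ref{c:regen} holds, then $J$ is $\cG_0$-measurable. Under the law $M(h)\,dQ$, the conditional distribution of $\Delta$ given $\cG_0$ is $N(Jh,J)$.
\end{enumerate}
\end{theorem}

Part (i) is a Bernstein--von Mises theorem for a computing budget. The pair $(\Delta,J)$ takes the place of the score and the observed information, and has $p(p+3)/2$ free coordinates. The matrix $J$ can be smaller than the Fisher information of the observed data, and it can be random even when that information is not; see \S\ref{sec:ex1}. In case (ii) it depends only on the anchor, and all the available information is in the $p$ coordinates of $\Delta$.

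\section{Asymptotic Properties of the Rejection Sampler}\label{sec:abc}

We now return to Algorithm~\ref{alg}, and include its Monte Carlo error. Suppose that $S$ is a routine, that $H$ has integer vertices, that $\varepsilon$ is rational, and that $H$, $\varepsilon$ and $N$ do not depend on $n$. Then the algorithm is itself a routine, since its outputs are polynomials in the anchor, the proposals and the acceptance indicators. It uses no importance weights, because the prior is asymptotically flat on the scale $n^{-1/2}$.

\begin{definition}
A \emph{test} is a routine $T$ with output in $[0,1]$. Its \emph{advantage} against a sampler with output $\theta^*$ is
\[
\limsup_n\bigl|E_n\{T(\theta,\an,y,S_{\obs})\}-E_n\{T(\theta^*,\an,y,S_{\obs})\}\bigr|.
\]
\end{definition}

A test may run its own simulations, train classifiers, or run a rival inference method on $y$. Let $\mathcal L$ be the class of losses $\ell:\R^p\to[0,1]$ that are symmetric, have convex sublevel sets, have Lipschitz constant at most one, and equal one outside a bounded set.

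\begin{theorem}\label{thm:abc}
Assume Conditions~\ref{c:lan} and~\ref{c:pilot}, and let $\eta>0$.
\begin{enumerate}
\item[(i)] There are a summary routine $S$ of some finite dimension $d$, and $H$, $\varepsilon$ and $N$ not depending on $n$, such that every test has advantage at most $\eta$ against Algorithm~\ref{alg}.
\item[(ii)] Under Condition~\ref{c:cont} we can take $d=p(p+3)/2$. Under Condition~\ref{c:regen} we can take $d=p$.
\item[(iii)] In either case of (ii) we can also arrange that, for every estimator $\hat\theta$ computed by a routine from $(\an,y)$ and every $\ell\in\mathcal L$,
\[
\limsup_nE_n\bigl[\ell\{n^{1/2}(\bar\theta-\theta)\}\bigr]-\eta\le E\{\ell(J^{-1/2}Z)\}\le\liminf_nE_n\bigl[\ell\{n^{1/2}(\hat\theta-\theta)\}\bigr],
\]
where $Z$ is standard normal and independent of $J$.
\end{enumerate}
\end{theorem}

The sampler is chosen before the test or the rival estimator. In the toolbox of cost $O(c_n)$ it costs at most $Cc_n$ for one constant $C$, and the conclusions hold against procedures of cost $C'c_n$ for every $C'$. When $c_n$ is the cost of one simulation, this is the order of cost obtained by \citet{LiFearnhead2018a}. The comparison is now with all methods of that order of cost, rather than with methods that use the same summary. No density, central limit theorem or local limit theorem is assumed for any summary.

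\section{Examples}\label{sec:ex}

\subsection{Concealing a bit}

We give two models that show the limits of Theorem~\ref{thm:abc}(ii). They use the standard cryptographic assumption that one-way functions exist. Under it there is a polynomial-time map $G:\{0,1\}^n\to\{0,1\}^{2n}$ such that no polynomial-time program can distinguish, with nonvanishing advantage, polynomially many values of $G$ at independent uniform inputs from independent uniform strings \citep{Hastad1999}.

To \emph{conceal} a bit, report $G$ at a fresh uniform input if the bit is one, and a uniform string of length $2n$ if it is zero. The report determines the bit except with probability at most $2^{-n}$, but it is useless in polynomial time; compare \citet{Goldreich1990}. In both models $\mathcal P=(1/4,3/4)^p$, the prior is uniform on $[1/3,2/3]^p$, and the simulator clips its parameter to the closure of $\mathcal P$.

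\subsection{A Markov chain}\label{sec:ex1}

For $1\le j\le l\le p$, put $\theta_{jl}=(\theta_j+\theta_l)/2$, and draw $\omega_{jl}$ uniformly from the multiples of $2^{-n}$ in $[1/2,1]$. At each time, draw for every pair $(j,l)$ an independent bit with success probability $\theta_{jl}$. The observation contains $\omega=(\omega_{jl})$ and concealed copies of all these bits. In addition, bit $(j,l)$ is shown openly with probability $\omega_{jl}$. The observations form a Markov chain that can be restarted from any state.

\subsection{A stationary $1$-dependent series}\label{sec:ex2}

Let $p=1$. Take independent variables as follows: $b_i$ and $b_i'$ are bits with success probability $\theta$; the mark $\xi_i$ is a bit with success probability $1/n$; $\zeta_i=\pm\lfloor n^{1/2}\rfloor$ with equal probabilities; and $\chi_0,\ldots,\chi_n$ are uniform on the integers modulo $4n$. The observation $y_i$ consists of a concealed copy of $b_i$ together with
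\begin{equation}\label{eq:mask}
b_i',\qquad \xi_i,\qquad \xi_i\chi_i,\qquad b_i+\xi_i\zeta_i+\chi_i-\chi_{i-1}\pmod{4n}.
\end{equation}
For each $n$ the series is stationary and $1$-dependent. The telescoping masks, an idea from \citet{Kilian1988}, leave visible only a noisy total of the $b_i$ between consecutive marks.

\subsection{Lower bounds}

Counting coordinates cannot give a lower bound, because the digits of several numbers can be interleaved in one. We therefore count the values that the summary takes. A $d$-dimensional vector with finite variance can be rounded to $m$ values with mean error $O(m^{-1/d})$ \citep{GrafLuschgy2000}, which suggests the following definition.

\begin{definition}
A model \emph{needs $k$ summaries} if there is $c>0$ with the following property. For every $m$, every routine $S(\an,y)$ with values in $\{1,\ldots,m\}$, and every routine that computes $\theta^*$ from $(\an,S_{\obs})$, some test has advantage at least $cm^{-1/k}$.
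\end{definition}

\begin{theorem}\label{thm:lower}
Assume that one-way functions exist, and use the polynomial toolbox. Both models above satisfy Condition~\ref{c:lan} with $x=y$, and have pilots satisfying Condition~\ref{c:pilot}. For any such pilot:
\begin{enumerate}
\item[(i)] the model of \S\ref{sec:ex1} satisfies Condition~\ref{c:cont} and needs $p(p+3)/2$ summaries;
\item[(ii)] the model of \S\ref{sec:ex2} needs $k$ summaries for every $k$, and its $\gamma$ is nonnormal with positive probability.
\end{enumerate}
\end{theorem}

With unlimited computing both models reduce to independent Bernoulli trials, for which the $p$-dimensional maximum likelihood estimator is asymptotically sufficient. The extra summaries are needed only because that estimator is out of reach. Part (ii) also shows that Condition~\ref{c:cont} cannot be replaced by stationarity and $1$-dependence.

\section{Discussion}

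Under our conditions, reducing the data to summaries and using a fixed Monte Carlo sample size loses arbitrarily little relative to any method of the same order of cost. How many summaries are needed depends on what the simulator can do. Continuing a series gives a normal posterior. Replacing its past as well, as in Condition~\ref{c:regen}, makes the posterior variance a function of the anchor alone.

Theorem~\ref{thm:abc} is an existence result. The summary and the constants depend on the model, the toolbox, the subsequence and $\eta$, and we give no bound on their size. Theorem~\ref{thm:quad} does identify a target for learning. If $\an\sim\pi$ and $h$ is drawn uniformly from a finite set, then by \eqref{eq:quad} the limiting probabilities of the labels $h$, given the affordable statistics, follow a multinomial logistic model with coefficients $(\Delta,J)$.

Our guarantees are averages over the prior and assume a correctly specified model. Condition~\ref{c:regen} excludes an unbounded autoregressive state, such as that in the stochastic volatility example of \citet{LiFearnhead2018a}. Theorem~\ref{thm:abc}(i) does not need this condition, but we do not know whether $p$ summaries always suffice for such a state when the observation law is arbitrary.

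\section*{Supplementary Material}

\section{Proof of Results from Sections 2 and 3}

\subsection{Overview and Notation}

Theorem~\ref{thm:quad} rests on a factorization of $M(h)$, given in Lemma~\ref{lem:fact}. We use the following three facts throughout.

First, the product of two expected outputs is the expected product of independent runs. So $\cS_t$ is a uniformly closed algebra, and by Weierstrass's theorem it contains every continuous function of finitely many of its members. The limits of its members generate $\cG_t$, so they are dense in $L^2$ for any probability on $\cG_t$. Pointwise inequalities between members pass to their limits.

Secondly, suppose that $f\in\cS_u$ and that a routine produces $y'_{\le u}$ from $(\an,y_{\le t})$. Then $E\{f_n(\an,y')\mid\an,y\}$ defines a member of $\cS_t$, by closure under composition.

Thirdly, let $\cF_t$ be generated by $\cG_t$ and the $Z_{t'}$ with $t'\le t$. Multiply the second display of Condition~\ref{c:lan} by a bounded continuous function of finitely many of the corresponding variables, and take limits. This shows that, given $\cF_t$, the increment $Z_u-Z_t$ is $N\{0,(u-t)I(\an)\}$. Therefore
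\[
\Lambda_{t,u}(h)=L_u(h)/L_t(h)
\]
has conditional mean one given $\cF_t$. The ratios $L_{n,u}(h)/L_{n,t}(h)$ are nonnegative, have mean one, and converge in distribution to a variable with mean one. They are thus uniformly integrable, so expectations against them converge. This proves \eqref{eq:M}, and also gives
\begin{equation}\label{eq:cont}
E_{Q_n}|L_{n,t}(h)-L_{n,t}(h')|\to E_Q|L_t(h)-L_t(h')|.
\end{equation}

\subsection{Proof of Propositions \ref{prop:regen} and \ref{prop:bayes}}

\begin{proof}[Proof of Proposition~\ref{prop:regen}]
Fix $h$ and put $\theta'=\an+n^{-1/2}h$. Let $e_n(\an)$ be the total variation distance between the laws of $(x_1,x_2)$ under $\an$ and $\theta'$. By \eqref{eq:cont}, its mean has limit superior at most $E_Q|L_t(h)-1|$ for every $t>0$. Letting $t\to0$ gives
\begin{equation}\label{eq:pair}
E_{Q_n}\{e_n(\an)\}\to0.
\end{equation}

Use routine (i) of Condition~\ref{c:regen} at $\theta'$, and put $i_t=\lfloor nt\rfloor$. Represent the target law $P_{\theta,\theta',t}$ by a split chain as well. In both constructions the last regeneration time $\tau\le i_t$ has the same law, and $i_t-\tau$ is stochastically bounded by a geometric variable. Given $\tau$, in both constructions the states before $\tau$ have their unconditional law under $\theta$ and are independent of the later states. In both, the transitions after $i_t$ use $\theta'$. The only difference is that $(x_\tau,\ldots,x_{i_t})$ has initial law $\mu_\theta$ and kernel $R_\theta$ in the target, but $\mu_{\theta'}$ and $R_{\theta'}$ in the output.

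The laws therefore agree when $\theta=\theta'$. Now let $\theta=\an$. If $\lambda=1$, then $\tau=i_t$ and \eqref{eq:pair} applies directly. Otherwise $\mu_\theta$ is invariant for $R_\theta$, and $(1-\lambda)\mu_\theta\otimes R_\theta$ is the law of $(x_1,x_2)$ minus $\lambda\mu_\theta\otimes\mu_\theta$. Hence
\[
\|\mu_\theta\otimes R_\theta-\mu_{\theta'}\otimes R_{\theta'}\|\le 3e_n(\an)/(1-\lambda).
\]
For two stationary Markov chains, the distance between the laws of paths with $j$ transitions is at most $2j+1$ times the distance between the laws of pairs. The result follows from \eqref{eq:pair} and the geometric bound on $i_t-\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Let $w_n(\an,y)$ be the mean of $\phi\{n^{1/2}(\an-\tilde\theta)\}$ over the randomness of the pilot, with $\an$ and $y$ fixed. Then $w\in\cS_1$ and $0\le w_n\le1$. Under $\pr_n$ the law of $(\an,h_n,x)$ is
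\[
\pi(\an+n^{-1/2}h)\,w_n(\an,y)\,P_{\an+n^{-1/2}h}(dx)\,d\an\,dh.
\]
Translation is continuous in $L^1$. So, on any bounded set of values of $h$, this law is within $o(1)$ in total variation of
\begin{equation}\label{eq:joint}
w_nL_{n,1}(h)\,dh\,dQ_n.
\end{equation}
For bounded $A$, \eqref{eq:M} and dominated convergence give
\[
E_n\{f_n1(h_n\in A)\}\to\int_AE_Q\{fwM(h)\}\,dh.
\]
Condition~\ref{c:pilot} makes $h_n$ tight. Hence $\int E_Q\{wM(h)\}\,dh=1$, and the convergence extends to all $A$. Define $d\pr=w\{\int M(h)\,dh\}\,dQ$, with $0\times\infty=0$.
\end{proof}

We will also need the limiting behaviour of randomized outputs. Let $\bar\R^p$ be the one-point compactification of $\R^p$.

\begin{lemma}\label{lem:kernel}
Assume Conditions~\ref{c:lan} and~\ref{c:pilot}, and let a routine compute $v_n\in\R^p$ from $(\an,y_{\le t})$. There is a $\cG_t$-measurable random law $\kappa$ on $\bar\R^p$ such that, for $f\in\cS_1$, continuous $\psi$ on $\bar\R^p$ and Borel $A$,
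\[
E_n\{f_n\psi(v_n)1(h_n\in A)\}\to E\{f\kappa(\psi)\gamma(A)\}.
\]
\end{lemma}

\begin{proof}
The function $\psi$ is a uniform limit of polynomials in clipped coordinates, so $E\{\psi(v_n)\mid\an,y\}$ defines a member of $\cS_t$. On a countable dense rational subspace of functions $\psi$, the limits almost surely form a positive linear functional of norm one. Riesz's theorem gives $\kappa$. Since $v_n$ and $h_n$ are independent given $(\an,y)$, Proposition~\ref{prop:bayes} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}}

Fix a rational vector $h$, omit it from the notation, and put $M_t=E_Q(L_t\mid\cG_t)$. The next lemma is an analogue of the immersion property of filtrations \citep{BremaudYor1978}, derived here from the ability to simulate.

\begin{lemma}\label{lem:fact}
Under Conditions~\ref{c:lan} and~\ref{c:cont}, $M_u=M_tE_Q(\Lambda_{t,u}\mid\cG_u)$ for $t<u$.
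\end{lemma}

\begin{proof}
The case $t=0$ is trivial, so let $t>0$. Let $E'$ denote expectation under $\Lambda_{t,1}\,dQ$. This law agrees with $Q$ on $\cF_t$. Hence $L_t$ is square integrable under it, and $M_t=E'(L_t\mid\cG_t)$.

Take $f\in\cS_1$ and $\eta>0$. Run the routine of Condition~\ref{c:cont} with $\theta'=\an+n^{-1/2}h$, and define $g,\tilde g\in\cS_t$ by
\[
g_n=E\{f_n(\an,y')\mid\an,y\},\qquad \tilde g_n=E\{f_n(\an,y')^2\mid\an,y\}\ge g_n^2.
\]
Apply Condition~\ref{c:cont} first with $\theta=\theta'$ and then with $\theta=\an$, and pass to the limit. With a constant $C$ depending only on $f$,
\[
|E'(L_tf)-E'(M_tg)|\le C\eta,\qquad |E'(f^2)-E'(\tilde g)|\le C\eta.
\]
Therefore
\[
2E'(L_tf)-E'(f^2)\le 2E'(M_tg)-E'(g^2)+3C\eta\le E'(M_t^2)+3C\eta.
\]
Let $\eta\to0$, and then let $f$ tend in $L^2$ to $Y=E'(L_t\mid\cG_1)$. We obtain $E'(Y^2)\le E'(M_t^2)$. But $M_t=E'(Y\mid\cG_t)$, so $Y=M_t$.

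Bayes' formula gives $Y=M_1/E_Q(\Lambda_{t,1}\mid\cG_1)$. Thus $M_1=M_tE_Q(\Lambda_{t,1}\mid\cG_1)$. Take conditional expectations given $\cG_u$, using $E_Q(L_1\mid\cF_u)=L_u$ and $E_Q(\Lambda_{t,1}\mid\cF_u)=\Lambda_{t,u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}(i)]
Let $B$ be a power of two and put $t_b=b/B$. Write $V_b=Z_{t_b}-Z_{t_{b-1}}$ and $\Lambda_b=\Lambda_{t_{b-1},t_b}$, and define
\[
\delta_b=E_Q(V_b\mid\cG_{t_b}),\qquad D_b=E_Q(\Lambda_b-1\mid\cG_{t_b}),\qquad r_b=D_b-h^T\delta_b.
\]
All three are martingale differences for $(\cG_{t_b})$, and $\delta_b$ does not depend on $h$. Lemma~\ref{lem:fact} gives, for every $B$,
\[
M(h)=\prod_{b=1}^B(1+D_b).
\]

Given $\an$, the increment $V_b$ is normal with variance $I(\an)/B$, and $I$ is bounded. Jensen's inequality therefore gives, uniformly in $b$,
\[
E_Q(D_b^4)+E_Q(|\delta_b|^4)=O(B^{-2}),\qquad E_Q(r_b^2)\le E_Q\{(\Lambda_b-1-h^TV_b)^2\}=O(B^{-2}).
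\]
By H\"older's inequality, $\sum_b|D_b|^3$ and $\sum_b|D_b^2-(h^T\delta_b)^2|$ have means $O(B^{-1/2})$. Put
\[
\Delta_B=\sum_b\delta_b,\qquad J_B=\sum_bE_Q(\delta_b\delta_b^T\mid\cG_{t_{b-1}}).
\]
By orthogonality of martingale differences, $\sum_br_b$ and $\sum_b(h^T\delta_b)^2-h^TJ_Bh$ have second moments $O(B^{-1})$. Since $|\log(1+z)-z+z^2/2|\le|z|^3$ for $|z|\le1/2$, it follows that
\[
h^T\Delta_B-h^TJ_Bh/2\to\log M(h)
\]
in probability as $B\to\infty$, for every rational $h$.

Taking $h=\pm e_j$ and $h=e_j+e_l$, where the $e_j$ are the coordinate vectors, shows that $\Delta_B$ and $J_B$ converge in probability. Call the limits $\Delta$ and $J$. This proves \eqref{eq:quad} for rational $h$. It extends to all $h$ because $h\mapsto M(h)$ is continuous in $L^1(Q)$. Jensen's inequality gives $0\le J_B\le I(\an)$, so the same holds for $J$.

Finally, $\int M(h)\,dh$ is infinite when $J$ is singular. By Proposition~\ref{prop:bayes}, $J$ is nonsingular almost surely under $\pr$, and $\gamma$ is the stated normal law.
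\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}(ii)]
Fix $0<t<u$ and $h$. Put $V_n=h^T(Z_{n,u}-Z_{n,t})$, with limit $V$, and let $\delta=E_Q(V\mid\cG_u)$. We will show that $E_Q(\delta^2\mid\cG_t)$ is $\cG_0$-measurable.

Under $Q_n$, apply routine (ii) of Condition~\ref{c:regen} at $\an$. Its output $y'$ is the observed part of a series $x'$ that equals the simulated chain before $\tau$ and equals $x$ from $\tau$ onwards. Given $\an$, stationarity implies that $x'\sim P_\an$, and $y'_{\le t}$ is independent of $x$.

The quantity $\log\{L_{n,u}(h)/L_{n,t}(h)\}$ is a sum of one-step log likelihood ratios. Its values at $x$ and $x'$ differ only in the first $\tau-\lfloor nt\rfloor=O_p(1)$ terms, each of which is $o_p(1)$ by stationarity and \eqref{eq:pair}. Condition~\ref{c:lan} applies to both series, so
\begin{equation}\label{eq:same}
V_n(x')-V_n(x)=o_p(1).
\end{equation}

Take $f\in\cS_u$, and $F\in\cS_t$ with $0\le F\le1$. Let $g$, $\tilde g$ and $\bar F$ be the conditional means, given $(\an,y)$, of $Ff$, $Ff^2$ and $F$ evaluated at $(\an,y')$. Then $g,\tilde g\in\cS_u$. By the independence just noted, $\bar F\in\cS_0$, and its limit is $E_Q(F\mid\cG_0)$. The Cauchy--Schwarz inequality gives $g^2\le\bar F\tilde g$, and $E_Q(\tilde g)=E_Q(Ff^2)$ because $x'\sim P_\an$.

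By \eqref{eq:same}, $E_Q\{Ff\psi(V)\}=E_Q\{g\psi(V)\}$ for bounded Lipschitz $\psi$, and hence for $\psi(V)=V$. Therefore
\[
E_Q(Ff\delta)=E_Q(g\delta)\le\{E_Q(Ff^2)\}^{1/2}\{E_Q(\bar F\delta^2)\}^{1/2}.
\]
Letting $f\to\delta$ in $L^2$ gives $E_Q(F\delta^2)\le E_Q(\bar F\delta^2)$. The same inequality for $1-F$ forces equality. Thus $E_Q(F\delta^2)=E_Q\{FE_Q(\delta^2\mid\cG_0)\}$ for all such $F$, which proves the claim.

It follows that every $J_B$, and hence $J$, is $\cG_0$-measurable. Since $E_Q\{M(h)\mid\cG_0\}=1$, equation \eqref{eq:quad} gives $E_Q\{\exp(h^T\Delta)\mid\cG_0\}=\exp(h^TJh/2)$. So $\Delta$ is conditionally $N(0,J)$ under $Q$, and conditionally $N(Jh,J)$ under $M(h)\,dQ$.
\end{proof}

\section{Proof of Results from Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:abc}]
\emph{Step 1: removing the noise in the summary.}
Let $s=(s_n)$ be the expected output of a bounded vector-valued routine, and let $S$ be the average of $N_0$ runs of it. Couple Algorithm~\ref{alg} with the ideal version that uses $s_n$ in place of $S$. Since $K$ is Lipschitz, their outputs differ with probability at most $CN\varepsilon^{-1}N_0^{-1/2}$, uniformly in $n$. We choose $N_0$ last, so it is enough to study the ideal version. There $S_{\obs}$ is independent of $(\theta,\theta^*)$ given $(\an,y)$, and may be regarded as generated by the test.

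\emph{Step 2: the limit of the sampler.}
Let $a_n(h,z)$ be the mean of $K[\{s_n(\an,y')-z\}/\varepsilon]$ when $y'$ is simulated at $\an+n^{-1/2}h$. Put $a_n(h)=a_n\{h,s_n(\an,y)\}$, and let $\bar a_n$ be its average over $H$. Given $(\an,y)$, the law $\gamma_n^*$ of $h_n^*=n^{1/2}(\theta^*-\an)$ has density
\begin{equation}\label{eq:dens}
\frac1{|H|}\Bigl\{a_n(h)\sum_{i=0}^{N-1}(1-\bar a_n)^i+(1-\bar a_n)^N\Bigr\}\qquad(h\in H).
\end{equation}
On the limit space, let $\mu$ be the conditional law of $s$ given $\cG_0$ under $Q$, and write $E_Q\{M(h)\mid\cG_0,s\}=\bar M(h,s)$. Define
\[
a(h,z)=\int K\{(z'-z)/\varepsilon\}\bar M(h,z')\,\mu(dz'),\qquad a(h)=a(h,s),
\]
and let $\bar a$ be the average of $a(h)$ over $H$.

For a dyadic cube $A\subset H$ and a polynomial $\psi$, the sequence $\int_A\psi(h)a_n(h,z)\,dh$ belongs to $\cS_0$. Multiplying by an arbitrary member of $\cS_0$ and using \eqref{eq:M} identifies its limit as $\int_A\psi(h)a(h,z)\,dh$. Both expressions are Lipschitz in $z$ with a fixed constant. A partition of unity on the bounded range of $s$ therefore shows that $\int_A\psi(h)a_n(h)\,dh$ belongs to $\cS_1$ and has limit $\int_A\psi(h)a(h)\,dh$. Consequently $\gamma_n^*(A)$ belongs to $\cS_1$. Its limit is $\gamma^*(A)$, where $\gamma^*$ is defined by \eqref{eq:dens} with $a$ in place of $a_n$.

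\emph{Step 3: every test has advantage at most $E\|\gamma-\gamma^*\|$.}
Partition $\R^p$ into dyadic cubes of side $2^{-j}$, and redraw each of $h_n$ and $h_n^*$ uniformly within its cube. We claim that this changes their joint laws with $(\an,y)$ by amounts that vanish in total variation as $n\to\infty$ and then $j\to\infty$.

For $h_n$ the claim follows from \eqref{eq:joint}, \eqref{eq:cont} and tightness. For $h_n^*$, note that
\[
|a_n(h)-a_n(h')|\le\|P_{\an+n^{-1/2}h}-P_{\an+n^{-1/2}h'}\|.
\]
The $Q_n$-mean of the right side is controlled by \eqref{eq:cont}. By \eqref{eq:joint}, any function $g_n(\an)$ with values in $[0,1]$ satisfies
\[
E_n(g_n)\le|H_1|E_{Q_n}(g_n)+\pr_n(h_n\notin H_1)+o(1)
\]
for every cube $H_1$. Together with \eqref{eq:dens} and tightness, this proves the claim.

For a cube $A$ of the partition, let $T_A\in\cS_1$ be the expected output of the test when its parameter argument is uniform on $\an+n^{-1/2}A$. After the redrawing, Proposition~\ref{prop:bayes}, Step 2 and tightness show that the two means of the test converge to
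\[
E\Bigl\{\sum_AT_A\gamma(A)\Bigr\},\qquad E\Bigl\{\sum_AT_A\gamma^*(A)\Bigr\}.
\]
Since $0\le T_A\le1$, these differ by at most $E\|\gamma-\gamma^*\|$. Let $j\to\infty$.

\emph{Step 4: choice of $H$, $s$, $\varepsilon$ and $N$, in that order.}
Let $\gamma_H$, $\gamma_s$ and $\gamma_a$ be the laws on $H$ with densities proportional to $M(h)$, $\bar M(h,s)$ and $a(h)$. We show that the mean distance between consecutive members of the list $\gamma,\gamma_H,\gamma_s,\gamma_a,\gamma^*$ can be made arbitrarily small. Convergence in $Q$-probability suffices, because $\pr$ is absolutely continuous with respect to $Q$.

First, $E\|\gamma-\gamma_H\|\to0$ as $H$ increases to $\R^p$.

Next, $\|\gamma_H-\gamma_s\|\le\int_H|M(h)-\bar M(h,s)|\,dh/\int_HM(h)\,dh$. By dominated convergence, it is enough to find a sequence of summaries $s$ along which, for each $h$,
\begin{equation}\label{eq:approx}
E_Q|M(h)-\bar M(h,s)|\to0.
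\end{equation}
In general, enumerate the bounded real-valued routines and let $s$ consist of the first $d$ expected outputs. Then \eqref{eq:approx} holds as $d\to\infty$, by martingale convergence.

Under Condition~\ref{c:cont}, take instead summaries $s=(\Delta',J')$ of dimension $p(p+3)/2$ that tend to $(\Delta,J)$ in $Q$-probability. For a constant $C$, the variable $Y=\min\{C,\exp(h^T\Delta'-h^TJ'h/2)\}$ is measurable with respect to $(\cG_0,s)$. So the left side of \eqref{eq:approx} is at most $2E_Q|M(h)-Y|$, which tends to $2E_Q[\max\{M(h)-C,0\}]$ by Theorem~\ref{thm:quad}. As $C$ is arbitrary, \eqref{eq:approx} follows. Under Condition~\ref{c:regen}, Proposition~\ref{prop:regen} and Theorem~\ref{thm:quad}(ii) show that \eqref{eq:quad} holds with a $\cG_0$-measurable $J$. The same argument then works with $s=\Delta'$ and $J'=J$.

Now fix $s$. The differentiation theorem for Radon measures states that the averages of a $\mu$-integrable function over shrinking balls centred at $z$ converge to its value at $z$, for $\mu$-almost every $z$ \citep[Corollary 2.14]{Mattila1995}. The kernel $K$ is a mixture of indicators of centred balls. Applying the theorem conditionally on $\cG_0$ and using Fubini's theorem, we find that almost surely, as $\varepsilon\to0$,
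\[
\frac{a(h)}{\int K\{(z'-s)/\varepsilon\}\mu(dz')}\to\bar M(h,s)
\]
for almost every $h$. The same theorem gives convergence of the integrals over $H$. Scheff\'e's lemma then yields $\|\gamma_a-\gamma_s\|\to0$.

Finally fix $\varepsilon$. Almost surely $s$ lies in the support of $\mu$, and $\bar M>0$, so $\bar a>0$. Hence $\|\gamma^*-\gamma_a\|\le(1-\bar a)^N\to0$ as $N\to\infty$. With Step 3, this proves (i) and (ii).

\emph{Step 5: estimation.}
Apply Lemma~\ref{lem:kernel} to $v_n=n^{1/2}(\hat\theta-\an)$, and set $\ell(\infty)=1$. The risk of $\hat\theta$ converges to $E\{\iint\ell(v-h)\gamma(dh)\kappa(dv)\}$. Anderson's inequality says that the probability of a symmetric convex set under a centred normal law is not increased by translating the set \citep{Anderson1955}. So the inner integral is smallest at $v=J^{-1}\Delta$, which gives the second inequality in (iii).

For the first inequality, let $\bar h_n=\int_Hha_n(h)\,dh/\int_Ha_n(h)\,dh$, taken to be zero if the denominator vanishes. Given $(\an,y)$, the number $N_{\rm acc}$ of accepted values is binomial with mean $N\bar a_n$. Given also $N_{\rm acc}$, the rescaled accepted values are independent, lie in $H$, and have mean $\bar h_n$. Hence, with $C$ depending only on $H$,
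\[
E\{|n^{1/2}(\bar\theta-\an)-\bar h_n|\mid\an,y\}\le CE\{(1+N_{\rm acc})^{-1/2}\mid\an,y\}\le C(N\bar a_n)^{-1/2}.
\]
By Step 2 and Proposition~\ref{prop:bayes}, $(\bar a_n,\bar h_n)$ converges jointly with $h_n$ to $(\bar a,\bar h)$, where $\bar h$ is the mean of $\gamma_a$. For every $\ell\in\mathcal L$, the limiting risk of $\bar\theta$ therefore exceeds $E\{\ell(J^{-1/2}Z)\}$ by at most
\[
E\{\min(1,|\bar h-J^{-1}\Delta|)\}+E[\min\{1,C(N\bar a)^{-1/2}\}].
\]
In Step 4, take $H$ so large that the mean of $\gamma_H$ is close in probability to $J^{-1}\Delta$. Since $H$ is bounded, the subsequent choices of $s$ and $\varepsilon$ make the first term small, and the choice of $N$ makes the second small.
\end{proof}

\section{Proof of Results from Section 5}

We first reduce the lower bound to a small-ball estimate for the random law $\gamma$.

\begin{lemma}\label{lem:ball}
Assume Conditions~\ref{c:lan} and~\ref{c:pilot}. Suppose that there are an event $\Omega_0\in\cG_1$ with $\pr(\Omega_0)>0$ and a constant $C$ such that
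\begin{equation}\label{eq:ball}
Q(\Omega_0,\ \|\gamma-\kappa\|\le r)\le Cr^k
\end{equation}
for every $r>0$ and every $\cG_0$-measurable random law $\kappa$ on $\bar\R^p$. Then the model needs $k$ summaries.
\end{lemma}

\begin{proof}
Let $q_j\in\cS_1$ be the probability that $S_{\obs}=j$ given $(\an,y)$. Run the sampler with summary value $j$, and apply Lemma~\ref{lem:kernel} with $t=0$ to $n^{1/2}(\theta^*-\an)$. This gives a $\cG_0$-measurable law $\kappa_j$. Consider the joint law of the rescaled parameter, the summary and the members of $\cS_1$. Its limit is $q_j\gamma(dh)\,d\pr$ for the true parameter and $q_j\kappa_j(dh)\,d\pr$ for the sampler. The distance between these limits is
\[
E\Bigl(\sum_jq_j\|\gamma-\kappa_j\|\Bigr)\ge E\Bigl(\min_j\|\gamma-\kappa_j\|\Bigr).
\]
That distance is the supremum of the difference in means over continuous $[0,1]$-valued functions of finitely many coordinates. Each such function is approximated uniformly by the expected output of a test, which averages repeated runs, evaluates a polynomial in clipped arguments, and clips the result. So some test attains half the distance.

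By absolute continuity, choose $\delta>0$ such that events of $Q$-probability at most $\delta$ have $\pr$-probability at most $\pr(\Omega_0)/2$. Put $r=\{\delta/(Cm)\}^{1/k}$. By \eqref{eq:ball} and a union bound, $\min_j\|\gamma-\kappa_j\|>r$ with $\pr$-probability at least $\pr(\Omega_0)/2$. Some test thus has advantage at least $r\,\pr(\Omega_0)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The conditions.}
In both models $y_{\le t}$ is obtained, by a randomization that does not involve $\theta$, from the Bernoulli bits drawn up to time $\lfloor nt\rfloor$ whose success probabilities depend on $\theta$. Its likelihood ratio is therefore the conditional mean of theirs. Checking membership of the range of $G$ recovers all these bits with probability tending to one. By uniform integrability, the two likelihood ratios differ by $o(1)$ in $L^1$. Condition~\ref{c:lan} follows, with $Z_{n,t}$ the normalized Bernoulli score of the recovered bits.

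The proportions of ones among the openly shown bits $(j,j)$, and the mean of the $b_i'$, are pilots for the two models. In the first model, Condition~\ref{c:cont} holds by reading $\omega$ from $y_1$ and simulating forwards.

\emph{Removing the concealed bits.}
Consider the reduced model in which every concealed copy is replaced by a uniform string. For rational $h$ and $f\in\cS_1$, we claim that the mean of $f_n$, with $\an\sim\pi$ and data generated at $\an+n^{-1/2}h$, differs by $o(1)$ between the two models.

A routine has a fixed number of steps. All the numbers involved have size at most $\exp(n^C)$ for some $C$. Each step is Lipschitz in its real inputs with a constant of the same form, where for discrete outputs we use total variation; this is the purpose of random rounding. An ordinary polynomial-time program carrying enough digits can therefore reproduce the mean output to within $o(1)$. If the claim failed, this program would distinguish values of $G$ from uniform strings, by simulating the data itself and using the strings to conceal the bits that equal one.

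Since $\cS_1$ is an algebra, its members have the same limiting joint laws in both models. In the reduced model, as shown below, the likelihood ratio converges to a function of $\an$ and of statistics computable in polynomial time. This function is $\cG_1$-measurable and has mean one. By uniform integrability and \eqref{eq:M}, it equals $M(h)$ for rational $h$, and hence by continuity for all $h$. The convergences below hold for each fixed $\an$, so the stated conditional laws are also those given $\cG_0$.

\emph{Part (i).}
Only the openly shown bits are informative in the reduced model. Expanding their likelihood gives \eqref{eq:quad} with
\[
J=\sum_{j\le l}\omega_{jl}\frac{(e_j+e_l)(e_j+e_l)^T}{4\an_{jl}(1-\an_{jl})},\qquad \an_{jl}=(\an_j+\an_l)/2.
\]
Under $Q$ and given $\cG_0$, the $\omega_{jl}$ are independent and uniform on $[1/2,1]$, and given these $\Delta$ is $N(0,J)$. The matrices $(e_j+e_l)(e_j+e_l)^T$ form a basis of the symmetric matrices, and $J$ ranges over a compact set of positive definite matrices. Thus $W=(\Delta,J)$ has a uniformly bounded conditional density on $\R^k$, where $k=p(p+3)/2$.

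Write $\gamma=\gamma_W$, and let $\Omega_0=\{|\Delta|\le C\}$, with $C$ so large that $\pr(\Omega_0)>0$. The map $W\mapsto\gamma_W$ into $L^1$ is continuously differentiable and injective, and has injective derivative. On a compact set of values of $W$ it therefore satisfies
\begin{equation}\label{eq:bilip}
\|\gamma_W-\gamma_{W'}\|\ge c|W-W'|
\end{equation}
for some $c>0$. So on $\Omega_0$ the values of $W$ with $\|\gamma_W-\kappa\|\le r$ form a set of diameter at most $2r/c$. This gives \eqref{eq:ball}, and Lemma~\ref{lem:ball} applies.

\emph{Part (ii).}
Let $i<i'$ be consecutive marked times. Summing the last entry of \eqref{eq:mask} over $(i,i']$ and removing the revealed masks gives
\[
\sum_{i<l\le i'}b_l+\zeta_{i'}.
\]
This total is recovered exactly, since it lies in an interval of length less than $4n$. Given these totals, the marks and the revealed masks, the last entries of \eqref{eq:mask} are uniform subject to those constraints, because the remaining masks are uniform. In the reduced model, the marks, the totals and $\sum_ib_i'$ are therefore sufficient.

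The rescaled marked times converge to a unit-rate Poisson process on $[0,1]$. Let $\nu$ be the number of intervals between consecutive marks, and let $\tau_1,\ldots,\tau_\nu$ be their limiting relative lengths. Put $\sigma^2=\an(1-\an)$. Centre the $j$th total at its mean under $\an$, divide by $n^{1/2}$, and call the limit $\tau_jz_j$. By the local limit theorem for the binomial distribution, this total contributes a likelihood factor proportional to
\[
\sum_{\pm}\exp\Bigl[-\frac{\{\tau_j(z_j-h)\pm1\}^2}{2\tau_j\sigma^2}\Bigr]
\ \propto\ \exp\Bigl\{-\frac{\tau_j(h-z_j)^2}{2\sigma^2}\Bigr\}\cosh\Bigl(\frac{h-z_j}{\sigma^2}\Bigr).
\]
The bits $b_i'$ contribute a normal factor. Hence $\gamma$ has density proportional to
\begin{equation}\label{eq:cosh}
\exp(\alpha h-\beta h^2/2)\prod_{j=1}^\nu\cosh\{(h-z_j)/\sigma^2\},
\end{equation}
for some random $\alpha$ and some $\beta\in[\sigma^{-2},2\sigma^{-2}]$. This is not a normal density when $\nu\ge1$. Under $Q$, given $\cG_0$ and the marks, the $z_j$ are independent, with densities bounded by $(2\pi\sigma^2)^{-1/2}$.

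Fix $k\ge1$. The marks have the same law under $\pr_n$ as under $Q_n$, so $\pr(\nu=k)>0$. On this event the $z_j$ are almost surely distinct. Put them in increasing order and let $W=(\alpha,\beta,z_1,\ldots,z_k)$. Let $\Omega_0$ be the event that $\nu=k$ and that $W$ lies in a compact set on which the $z_j$ are distinct, chosen so that $\pr(\Omega_0)>0$.

For fixed $\sigma^2$ the map $W\mapsto\gamma_W$ is injective, because the complex zeros of \eqref{eq:cosh} determine the $z_j$. Its derivative is injective because $1$, $h$, $h^2$ and the functions $\tanh\{(h-z_j)/\sigma^2\}$, which have distinct poles, are linearly independent. By compactness, \eqref{eq:bilip} holds on this set uniformly in $\sigma^2\in[2/9,1/4]$. So, on $\Omega_0$ and given $\cG_0$, the inequality $\|\gamma-\kappa\|\le r$ confines $(z_1,\ldots,z_k)$ to a set of diameter at most $2r/c$. The bound on its density gives \eqref{eq:ball}, and Lemma~\ref{lem:ball} completes the proof.
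\end{proof}

\end{document}
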